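# Sharp infinite-horizon bounds on time-scale separation in primal-dual dynamics for multi-block problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We examine how the Lagrange multiplier selected by primal-dual gradient flow dynamics depends on the gain $\alpha$ of the dual update. The dynamics are based on the proximal augmented Lagrangian of a problem with a smooth $m_f$-strongly convex term and several convex regularizers. Without error bound or rank conditions, we prove that the dual trajectory, in slow time, stays within $O(\alpha)$ of dual gradient ascent on the entire time axis. If the initial primal variable minimizes the proximal augmented Lagrangian, the dual trajectories for gains $\alpha$ and $\tilde\alpha$ differ by at most $|\tilde\alpha-\alpha|/(2m_f)$ times the norm of the initial dual gradient. The constant $1/2$ is optimal over all dimensions, even for limit points and polyhedral regularizers. In contrast, we give a problem with two variables and a compact set of multipliers for which the selected multiplier has no limit as $\alpha\to\infty$.**

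***Index Terms*— Gradient flow dynamics, non-unique multipliers, proximal augmented Lagrangian, singular perturbations, time-scale separation.**

## I. Introduction

We are interested in the multi-block problem

$$\underset{x}{\text{minimize}}\;\; f(x)+\sum_{i=1}^r g_i(T_ix) \tag{1}$$

where $f$ is smooth and strongly convex, the $g_i$ are convex and possibly nonsmooth, and the $T_i$ are matrices. When regularizers overlap or constraints are redundant, (1) has a unique solution but may have a continuum of Lagrange multipliers. An algorithm then selects one of them. The choice matters whenever multipliers are used as prices or sensitivities.

Primal-dual dynamics go back to [1]. The proximal augmented Lagrangian (PAL) extends them to nonsmooth problems and gives global exponential stability when the stacked matrix $T$ has full row rank [2]. Ozaslan and Jovanović [3] replaced the rank condition by a local error bound. They slow the dual update by a small factor $\alpha$, and observe that the dynamics resemble the method of multipliers as $\alpha\to0$. Their analysis concerns the distance to the set of multipliers. In [4], the limit point is identified as an orthogonal projection under conditions that make the equilibrium set affine. We ask how the limit point depends on $\alpha$ in general.

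This is a singular perturbation problem on an infinite horizon. The classical theorems for such horizons require an asymptotically or exponentially stable equilibrium of the reduced system [5], [6, Thm. 11.2]. Contraction-based estimates require the reduced system to be strictly contracting [7], [8]. A continuum of multipliers rules out these hypotheses. The geometric theory [9] permits manifolds of equilibria, but it needs smoothness and normal hyperbolicity.

The closest estimates that we know concern other equations. Uniform-in-time bounds without a spectral gap hold for linear damped wave equations [10] and for implicit discretizations of subgradient flows [11], [12]. As in the latter works, we control the accumulated error by a quantity that the flow dissipates.

We prove three results under strong convexity and smoothness of $f$.

1. The dual trajectory is a locally Lipschitz function of $\alpha>0$, uniformly in slow time, and it is within $O(\alpha)$ of dual gradient ascent. In terms of the initial data, the bounds do not involve $T$, the dimension, the smoothness constant of $f$, or an error bound constant.
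2. When the initial primal variable minimizes PAL, we determine the worst-case change of the selected multiplier exactly, for every pair of gains and with the dimension unrestricted.
3. The selected multiplier can oscillate indefinitely as $\alpha\to\infty$.

To our knowledge, these are the first quantitative results on how $\alpha$ affects the selection.

Section II introduces the dynamics and their reduced model. Section III contains the results, and Section IV offers concluding remarks. Technical proofs are in the Appendix.

## II. Problem formulation and background

Let $T:=[T_1^T\cdots T_r^T]^T\in\mathbb R^{m\times n}$ and $g(z):=\sum_i g_i(z_i)$. The following assumption is in force throughout.

*Assumption 1:* The function $f$ is $m_f$-strongly convex with a Lipschitz gradient, and $g$ is proper, closed, and convex.

For $\mu>0$, PAL is given by [2]

$$\mathcal L_\mu(x;y):=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac\mu2\|y\|^2,$$

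where $M_{\mu g}$ is the Moreau envelope of $g$. With $z:=\mathbf{prox}_{\mu g}(Tx+\mu y)$ and $p:=\nabla M_{\mu g}(Tx+\mu y)$, we have $p\in\partial g(z)$ and

$$\nabla_x\mathcal L_\mu=\nabla f(x)+T^Tp,\qquad \nabla_y\mathcal L_\mu=Tx-z=\mu(p-y). \tag{2}$$

Both gradients are globally Lipschitz. The dynamics studied in [3] are

$$\dot x=-\nabla_x\mathcal L_\mu(x;y),\qquad \dot y=\alpha\nabla_y\mathcal L_\mu(x;y). \tag{3}$$

We allow any $\alpha>0$. In the slow time $\tau=\alpha t$, with primes denoting $d/d\tau$, they read

$$\alpha x'=-\nabla_x\mathcal L_\mu(x;y),\qquad y'=\nabla_y\mathcal L_\mu(x;y). \tag{4}$$

We write $(x_\alpha,y_\alpha)$ for the solution of (4) that starts at $(x^\circ,y^\circ)$.

Let $x^\star(y)$ be the minimizer of $\mathcal L_\mu(\cdot\,;y)$ and let $d(y)$ be the minimum value. By Danskin's theorem, $\nabla d(y)=\nabla_y\mathcal L_\mu(x^\star(y);y)$. For $\alpha=0$, we interpret (4) as the reduced model

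$$x_0=x^\star(y_0),\qquad y_0'=\nabla d(y_0),\qquad y_0(0)=y^\circ. \tag{5}$$

The method of multipliers is the forward Euler discretization of (5) with step $1/\mu$.

If (4) has equilibria, they form a set $\{x^\star\}\times\mathcal Y^\star$ that does not depend on $\alpha$, where $\mathcal Y^\star$ is the set of Lagrange multipliers. We call $y_\alpha^\infty:=\lim_{\tau\to\infty}y_\alpha(\tau)$ the *selected multiplier*. We call the initial condition *prepared* if $x^\circ=x^\star(y^\circ)$.

## III. Dependence on the time-scale parameter

### A. Uniform-in-time bounds

We begin with two lemmas that adapt standard facts about monotone flows [13] to PAL. The symbol $\delta$ denotes the difference between the values of a quantity at two points.

*Lemma 1 (Dissipation):* Any two points satisfy

$$\langle\delta x,\delta\nabla_x\mathcal L_\mu\rangle-\langle\delta y,\delta\nabla_y\mathcal L_\mu\rangle\;\ge\; m_f\|\delta x\|^2+\tfrac1\mu\|\delta\nabla_y\mathcal L_\mu\|^2. \tag{6}$$

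Moreover, $\nabla d$ is $\mu$-Lipschitz and $x^\star(\cdot)$ is $\ell$-Lipschitz with $\ell:=\frac12\sqrt{\mu/m_f}$.

*Proof:* See Appendix A. ■

For $\alpha>0$, define

$$E_\alpha:=\|\nabla_y\mathcal L_\mu(x^\circ;y^\circ)\|^2+\tfrac1\alpha\|\nabla_x\mathcal L_\mu(x^\circ;y^\circ)\|^2 .$$

For a prepared initial condition, $E_\alpha=\|\nabla d(y^\circ)\|^2$.

*Lemma 2 (Decaying Speed):* Let $\alpha\ge0$.

(a) For any two solutions of (4), $W:=\alpha\|\delta x\|^2+\|\delta y\|^2$ satisfies $W'\le-2m_f\|\delta x\|^2-\frac2\mu\|\delta y'\|^2$.

(b) We have $\|y_0'\|\le\|\nabla d(y^\circ)\|$ and, for $\alpha>0$,

$$\alpha\|x_\alpha'(\tau)\|^2+\|y_\alpha'(\tau)\|^2+2m_f\int_0^\tau\|x_\alpha'\|^2\;\le\;E_\alpha .$$

(c) If $\mathcal Y^\star\neq\emptyset$, then $y_\alpha^\infty$ exists and belongs to $\mathcal Y^\star$.

*Proof:* See Appendix B. ■

A change of $\alpha$ acts on (4) as an input proportional to $x'$, and Lemma 2(b) bounds the total energy of this input. This gives our first result.

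*Theorem 3:* For $0\le\alpha<\tilde\alpha$ and any initial condition,

$$\sup_{\tau\ge0}\|y_{\tilde\alpha}(\tau)-y_\alpha(\tau)\|\;\le\;\frac{\tilde\alpha-\alpha}{2m_f}\sqrt{E_{\tilde\alpha}}. \tag{7}$$

If $\mathcal Y^\star\ne\emptyset$, the same bound holds for $\|y_{\tilde\alpha}^\infty-y_\alpha^\infty\|$.

*Proof:* Let $\delta x=x_\alpha-x_{\tilde\alpha}$, $\delta y=y_\alpha-y_{\tilde\alpha}$, and $W=\alpha\|\delta x\|^2+\|\delta y\|^2$, so that $W(0)=0$. Subtracting the two systems gives

$$\alpha\,\delta x'=-\delta\nabla_x\mathcal L_\mu+(\tilde\alpha-\alpha)x_{\tilde\alpha}',\qquad \delta y'=\delta\nabla_y\mathcal L_\mu,$$

where the left side of the first equation is zero if $\alpha=0$. By (6) and completion of squares,

$$\tfrac12W'\le-m_f\|\delta x\|^2+(\tilde\alpha-\alpha)\langle\delta x,x'_{\tilde\alpha}\rangle\le\frac{(\tilde\alpha-\alpha)^2}{4m_f}\|x_{\tilde\alpha}'\|^2 .$$

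Integration and Lemma 2(b) yield $W\le(\tilde\alpha-\alpha)^2E_{\tilde\alpha}/(4m_f^2)$. ■

For unprepared data, (7) bounds the distance to the reduced model only by $O(\sqrt\alpha)$. The second dissipation term in (6) restores the first order.

*Corollary 4:* For every $\alpha>0$ and any initial condition,

$$\sup_{\tau\ge0}\|y_\alpha-y_0\|\le\alpha\left(\frac{\|\nabla d(y^\circ)\|}{2m_f}+\sqrt{\frac{\mu}{4m_f+\alpha\mu}}\;\|x^\circ-x^\star(y^\circ)\|\right).$$

If the initial condition is prepared, then also $\sup_{\tau\ge0}\|x_\alpha-x_0\|\le\frac{3\ell\alpha}{2m_f}\|\nabla d(y^\circ)\|$.

*Proof:* See Appendix C. ■

In particular, $y_\alpha^\infty=y_0^\infty+O(\alpha)$ whenever a multiplier exists, however slowly the trajectories converge.

*Remark 1:* The proof of (7) uses (6) only without its last term. Hence (7) holds for every saddle function with a Lipschitz gradient that is $m_f$-strongly convex in $x$ and concave in $y$. It does not require a saddle point to exist.

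### B. Optimality of the constant

If $\mathcal Y^\star$ is affine, Lemma 2(a), applied with every equilibrium, forces $y'$ to be orthogonal to $\mathcal Y^\star$. Every gain then selects the projection of $y^\circ$, and the discrepancy in (7) is transient. We now show that, in general, almost all of it can be permanent.

For a matrix $A\succeq0$ and a smooth convex function $h$, let $D(y):=\frac12\langle y,Ay\rangle+h(y)$ and consider

$$\begin{aligned}\dot\eta&=-\nabla D(\eta),&\eta(0)&=y^\circ,\\ \dot\theta&=-\nabla^2D(\eta)\,\theta+A\dot\eta,\qquad&\theta(0)&=0.\end{aligned}\tag{8}$$

In this subsection, dots denote derivatives with respect to a rescaled time $\sigma$. The vector $\theta$ will be the first-order sensitivity of the dual trajectory to the gain. It obeys

$$\tfrac{d}{d\sigma}\|\theta\|^2\le2\langle A\theta,\dot\eta-\theta\rangle\le\tfrac12\langle A\dot\eta,\dot\eta\rangle\le-\tfrac14\tfrac{d}{d\sigma}\|\dot\eta\|^2 .$$

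For scalar $A>0$ and $h=0$, the peak of $|\theta|$ is only $|\dot\eta(0)|/\mathrm e$. To approach $\|\dot\eta(0)\|/2$, the curvature of $h$ must maintain $A\theta\approx A\dot\eta/2$ and turn the surplus into the null space of $A$ with almost no loss. A related mechanism underlies long products of projections [14].

*Lemma 5 (Extremal Sensitivity):* For every $\varepsilon\in(0,1/2)$, there exist

- a dimension $m=O(1/\varepsilon)$, a diagonal matrix $A\succeq0$, and a unit vector $e_*$ with $Ae_*=0$;
- a $C^\infty$ convex function $h\ge0$ with bounded Hessian that vanishes on a ball $\{\|y\|\le r_0\}$, $r_0>0$;
- a point $y^\circ$ and a time $\sigma_2>0$

such that the solution of (8) satisfies

$$\|\eta(\sigma_2)\|<r_0/2,\qquad\langle e_*,\theta(\sigma_2)\rangle>(\tfrac12-\varepsilon)\|\nabla D(y^\circ)\|.$$

*Proof:* See Appendix D. ■

*Theorem 6:* Let $m_f,\mu>0$, $0\le\alpha<\tilde\alpha$, and $\varepsilon\in(0,1/2)$. There exist a problem (1) with $n=m=O(1/\varepsilon)$, $f(x)=\frac{m_f}2\|x\|^2$, polyhedral $g$, and $\mathcal Y^\star\ne\emptyset$, and a prepared initial condition, such that

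$$\|y_{\tilde\alpha}^\infty-y_\alpha^\infty\|>\left(\tfrac12-\varepsilon\right)\frac{\tilde\alpha-\alpha}{m_f}\,\|\nabla d(y^\circ)\|. \tag{9}$$

*Proof:* Take the data of Lemma 5 and let $G:=\|\nabla D(y^\circ)\|$. For $s>0$, set $T=(sm_fA)^{1/2}$ and let $g$ be the conjugate of $sh$. The origin is an equilibrium, and $p\in\partial g(z)$ means $z=s\nabla h(p)$.

With $\sigma=s\tau$ and $u=Tx/s$, equations (2) and (4) give

$$\dot y=-\nabla D(p)-\tfrac{\alpha s}{m_f}\dot u,\qquad u=-Ap-\tfrac{\alpha s}{m_f}\dot u,\qquad p=y+\tfrac s\mu\dot y. \tag{10}$$

The terms with $\dot u$ are absent if $\alpha=0$. The same equations hold for $\tilde\alpha$, whose variables we mark with tildes.

*Step 1: Limit as $s\to0$.* Since the initial condition is prepared, $\dot y(0)=-\nabla D(y^\circ+\frac s\mu\dot y(0))$. Monotonicity of $\nabla D$ implies $\|\dot y(0)\|\le G$, that is, $\|\nabla d(y^\circ)\|\le sG$. Lemma 2(b) then gives $\|\dot y\|\le G$ and, for a positive gain,

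$$\alpha\|x'\|^2\le s^2G^2,\qquad\int_0^\infty\|\dot u\|^2\,d\sigma\le\tfrac12\|A\|G^2 .$$

By (10), $\dot y+\nabla D(y)\to0$ in $L^1[0,\sigma_2]$. Hence $y$ and $p$ converge uniformly to $\eta$ on this interval, and $u\to-A\eta$ in $L^2$. For a positive gain, $\dot u$ is bounded in $L^2$, so it converges weakly to $-A\dot\eta$.

The scaled difference $\Delta:=(\tilde y-y)/s$ satisfies $\Delta(0)=0$ and

$$\left(I+\tfrac s\mu H_s\right)\dot\Delta=-H_s\Delta-\tfrac1{m_f}\left(\tilde\alpha\dot{\tilde u}-\alpha\dot u\right),$$

where $H_s$ is the average of $\nabla^2D$ over the segment from $p$ to $\tilde p$. The coefficient $H_s$ converges uniformly to $\nabla^2D(\eta)$, and the forcing converges weakly in $L^2$. Variation of constants yields

$$\Delta(\sigma_2)\to\frac{\tilde\alpha-\alpha}{m_f}\,\theta(\sigma_2).$$

*Step 2: The error is permanent.* From $m_fx=-Tp-\alpha x'$, we have $\alpha\|x\|^2=O(s)$ at $\sigma_2$. Thus $\alpha\|x\|^2+\|y\|^2<r_0^2/4$ at that time for small $s$. By Lemma 2(a), this inequality persists.

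Since $\|p-y\|\le sG/\mu$, the point $p$ remains in the ball on which $h=0$. Therefore $\langle e_*,y'\rangle=\langle e_*,Tx\rangle=0$ after $\sigma_2$. The same argument applies to $\tilde y$, so

$$\langle e_*,y_{\tilde\alpha}^\infty-y_\alpha^\infty\rangle=s\langle e_*,\Delta(\sigma_2)\rangle .$$

Lemma 5 and $\|\nabla d(y^\circ)\|\le sG$ now give (9) for small $s$. Fix such an $s$.

*Step 3: Polyhedral approximation.* Let $h_j$ be the maximum of zero and the tangent planes of $h$ at the first $j$ points of a dense sequence. Then $0\le h_j\le h$ and $h_j\to h$ locally uniformly. The conjugate of $sh_j$ is polyhedral, and its proximal operator converges locally uniformly to that of $g$. Consequently, the prepared initial points, the vectors $\nabla d(y^\circ)$, and the trajectories on bounded time intervals converge as $j\to\infty$.

Because $h_j=0$ on the ball, $(0,y_\alpha^\infty)$ and $(0,y_{\tilde\alpha}^\infty)$ are equilibria of every approximating problem. By Lemma 2(a), a trajectory that comes close to one of them stays close. The selected multipliers therefore converge as well, and (9) holds for large $j$. ■

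Theorems 3 and 6 determine the worst case. For fixed $m_f$, $\mu$, and gains, and over prepared initial conditions with $\nabla d(y^\circ)\neq0$,

$$\sup\;\frac{\|y_{\tilde\alpha}^\infty-y_\alpha^\infty\|}{\|\nabla d(y^\circ)\|}=\frac{|\tilde\alpha-\alpha|}{2m_f}.$$

The supremum ranges over problems of all dimensions that have a multiplier. Restricting it to polyhedral regularizers does not change its value.

### C. Fast dual dynamics

One might expect the selected multiplier to settle also as $\alpha\to\infty$. Suppose that $y^\circ\in\partial g(Tx^\circ)$, so that $\nabla_y\mathcal L_\mu$ vanishes initially. Then (7) implies

$$\|y_{\tilde\alpha}^\infty-y_\alpha^\infty\|\le\frac{|\sqrt{\tilde\alpha}-\sqrt\alpha|}{m_f}\,\|\nabla_x\mathcal L_\mu(x^\circ;y^\circ)\|. \tag{11}$$

This estimate allows oscillations that are periodic in $\sqrt\alpha$. Such oscillations do occur. Consider

$$\underset{x\in\mathbb R^2}{\text{minimize}}\;\;\tfrac12(x_1-2)^2+\tfrac12(x_2+100)^2+I_{\{0\}}(x_1)+\tfrac32|x_1|+\max(x_1+100x_2,0), \tag{12}$$

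where $I_{\{0\}}$ is an indicator function and the last three terms are separate blocks. Its multipliers form the segment $\mathcal Y^\star=\{(2-\nu,\nu,0):|\nu|\le3/2\}$.

*Theorem 7:* For problem (12), let $\mu=1$, $x^\circ=(0,100)$, and $y^\circ=(0,0,1)$. Define

$$t_0:=\ln\tfrac32,\qquad\alpha_k:=\frac{k^2\pi^2}{2t_0^2}+\frac98 .$$

For all sufficiently large $k$, the first entry of $y_{\alpha_k}^\infty$ equals $1$ if $k$ is odd and exceeds $1.09$ if $k$ is even. In particular, $y_\alpha^\infty$ has no limit as $\alpha\to\infty$.

*Proof:* See Appendix E. ■

The first two multipliers oscillate at a frequency close to $\sqrt{2\alpha}$, and the third block excites them again near time $t_0$. Depending on the phase, the two excitations cancel or add. When they add, the second multiplier saturates and the trajectory is displaced along $\mathcal Y^\star$.

*Remark 2:* In Theorem 7, $y^\circ\in\partial g(Tx^\circ)$ and the increments $\sqrt{\alpha_{k+1}}-\sqrt{\alpha_k}$ are bounded. Thus the dependence on $\sqrt\alpha$ in (11) has the correct order for large gains.

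## IV. Concluding remarks

For problems with a smooth strongly convex term, slow primal-dual dynamics follow dual gradient ascent for all time, without an error bound condition. For prepared initial conditions, the exact worst-case Lipschitz constant of the selected multiplier with respect to the gain is $\|\nabla d(y^\circ)\|/(2m_f)$. At the opposite extreme, the selected multiplier need not converge as the gain grows. Our extremal examples have increasing dimension. The best constant in a fixed dimension and the discrete-time counterparts of these results are left open.

## Appendix

### A. Proof of Lemma 1

Let $b:=\nabla_y\mathcal L_\mu$. By (2), $Tx=z+b$ and $y=p-b/\mu$. The left side of (6) therefore equals

$$\langle\delta x,\delta\nabla f\rangle+\langle\delta z,\delta p\rangle+\|\delta b\|^2/\mu .$$

Strong convexity of $f$ and monotonicity of $\partial g$ give (6).

At two points of the form $(x^\star(y),y)$, inequality (6) implies

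$$m_f\|\delta x\|^2\le\|\delta y\|\|\delta\nabla d\|-\|\delta\nabla d\|^2/\mu\le\mu\|\delta y\|^2/4 .$$

Both Lipschitz bounds follow.

### B. Proof of Lemma 2

Part (a) follows from (4) and (6). For (b), apply (a) to a solution and its shift by $\epsilon$ in time. Integrate, divide by $\epsilon^2$, and let $\epsilon\to0$.

For (c), apply (a) with an equilibrium. The trajectory is bounded and $y'\in L^2$. If $\alpha>0$, then $x'\in L^2$ by (b). Both gradients of $\mathcal L_\mu$ thus tend to zero along a sequence of times, so some cluster point is an equilibrium. Part (a), applied with this equilibrium, gives convergence.

### C. Proof of Corollary 4

Compare the solutions with gain $\alpha$ that start at $(x^\circ,y^\circ)$ and at $(x^\star(y^\circ),y^\circ)$. With $k:=2m_f/\alpha$, Lemma 2(a) reads

$$W'\le-k(W-\|\delta y\|^2)-\tfrac2\mu\|\delta y'\|^2 .$$

Multiplying by $\mathrm e^{k\tau}$ and integrating gives

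$$\mathrm e^{k\tau}W(\tau)+\tfrac2\mu\int_0^\tau\mathrm e^{ks}\|\delta y'\|^2ds\le W(0)+\int_0^\tau k\mathrm e^{ks}\|\delta y\|^2ds .$$

Choose $\tau$ at which $\|\delta y\|$ attains its maximum $R$ over a given interval $[0,\bar\tau]$. Then $W(\tau)\ge R^2$, and the integral on the right is at most $(\mathrm e^{k\tau}-1)R^2$. Since $\delta y(0)=0$, the Cauchy–Schwarz inequality shows that the integral on the left is at least $kR^2$. Hence

$$(1+2k/\mu)R^2\le\alpha\|x^\circ-x^\star(y^\circ)\|^2 .$$

Adding the bound (7) for the prepared solution proves the first claim.

For prepared data, let $e:=x_\alpha-x^\star(y_\alpha)$. Strong convexity and Lemmas 1 and 2(b) give, almost everywhere,

$$\tfrac12(\|e\|^2)'\le-\tfrac{m_f}{\alpha}\|e\|^2+\ell\|\nabla d(y^\circ)\|\|e\| .$$

Thus $\|e\|\le\alpha\ell\|\nabla d(y^\circ)\|/m_f$. The second claim follows from $\|x_\alpha-x_0\|\le\|e\|+\ell\|y_\alpha-y_0\|$.

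### D. Proof of Lemma 5

We first prescribe the Hessian of $h$ along a trajectory and then construct a convex function with that Hessian. Subscripts denote coordinates $0,\dots,N+2$, where $N\ge5$, and $e_*$ is the last coordinate vector.

*Step 1: An extremal curve.* Let $\lambda_k=N^{-k}$, $w_k=\mathrm e^{-\lambda_k\sigma}$, and $\omega=1-w_0$. Set

$$\bar A=\operatorname{diag}(\lambda_0,\dots,\lambda_N,0,0),\qquad v=(4w_0,w_1,\dots,w_N,36,0).$$

Then $\dot v=-\bar Av$ and $\|v(0)\|^2=N+1312$. Define

$$\vartheta_0=2(w_0-w_0^2),\qquad\vartheta_k=\tfrac12(w_k-w_{k-1}),\quad k=1,\dots,N .$$

These entries are nonnegative, and $\sum_{k=1}^N\vartheta_k\le\omega/2$ by telescoping. They determine the two functions

$$J:=\int_0^\sigma\langle\bar Av,v-2\vartheta\rangle=\tfrac{16}3(1-w_0^3)+\sum_{k=1}^N\frac{1-w_kw_{k-1}}{N+1},$$

$$\Gamma:=2\int_0^\sigma\langle\bar A\vartheta,v-\vartheta\rangle=\Gamma_0+\tfrac12\sum_{k=1}^N\int_0^\sigma\lambda_k(w_k^2-w_{k-1}^2),$$

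where $\Gamma_0:=2(1-w_0^2)^2$. We have $\dot\Gamma>0$ for $\sigma>0$, $\Gamma\ge\Gamma_0\ge2\omega^2$, and $\Gamma(\infty)=(N+7)/4$.

Choose $\vartheta_{N+1}$ so that $\langle\vartheta,v\rangle=J$. Both $J$ and $\sum_{k=0}^N\vartheta_kv_k$ lie in $[0,18\omega]$, so $|\vartheta_{N+1}|\le\omega/2$. Since $\vartheta_0^2\le\Gamma_0/2$, we obtain

$$\sum_{k=0}^{N+1}\vartheta_k^2\le\tfrac12\Gamma_0+\tfrac12\omega^2\le\tfrac34\Gamma_0\le\tfrac32 .$$

We can therefore choose $\vartheta_{N+2}$, positive and smooth for $\sigma>0$, so that $\|\vartheta\|^2=(1-1/N)\Gamma$. Then

$$\liminf_{\sigma\to\infty}\vartheta_{N+2}^2\ge(N-7/N)/4>(N-2)/4 .$$

Hence there are $N=O(1/\varepsilon)$ and $\sigma_1>0$ with

$$\langle e_*,\vartheta(\sigma_1)\rangle>(\tfrac12-\varepsilon)\|v(0)\|. \tag{13}$$

Let $\xi:=-\dot\vartheta-\bar A\vartheta+\bar Av$. Differentiating $\langle\vartheta,v\rangle=J$ and $\|\vartheta\|^2=(1-1/N)\Gamma$ gives

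$$\langle\xi,v\rangle=0,\qquad\langle\xi,\vartheta\rangle=\dot\Gamma/(2N)>0 .$$

For $\sigma>0$, the matrix $S:=\xi\xi^T/\langle\xi,\vartheta\rangle$ is thus smooth and satisfies

$$S\succeq0,\qquad Sv=0,\qquad\dot\vartheta=-(\bar A+S)\vartheta+\bar Av. \tag{14}$$

Multiply $S$ by a smooth cutoff with values in $[0,1]$ and compact support in $(0,\sigma_1)$, equal to one on $[\sigma_0,\sigma_1-\sigma_0]$. Consider the solution of the modified equation (14) that starts at zero. At $\sigma_0$, both it and $\vartheta$ tend to zero with $\sigma_0$. Their distance does not increase on $[\sigma_0,\sigma_1-\sigma_0]$, and it changes by $O(\sigma_0)$ on the last interval. So (13) persists for small $\sigma_0$. From now on, $S$ denotes the truncated matrix.

*Step 2: Two perturbations.* Obtain $A$ from $\bar A$ by replacing diagonal entry $N+1$ with $\kappa>0$, and put $y^\circ=-A^\dagger v(0)$. For a curve $\eta$ with nonzero velocity, let $\hat S:=\Pi S\Pi$, where $\Pi$ is the orthogonal projector onto $\dot\eta^\perp$. For a smooth convex function $h_0$ and $\beta\ge0$, consider

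$$\begin{aligned}\dot\eta&=-A\eta-\beta\nabla h_0(\eta),&\eta(0)&=y^\circ,\\ \dot\theta&=-\big(A+\beta\nabla^2h_0(\eta)+\hat S\big)\theta+A\dot\eta,\qquad&\theta(0)&=0.\end{aligned}\tag{15}$$

First let $\beta=0$. Then $\dot\eta=\mathrm e^{-A\sigma}v(0)$, which tends to $v$ on $[0,\sigma_1]$ as $\kappa\to0$. Since $Sv=0$, also $\hat S\to S$. Fix $\kappa$ so small that (13) holds for $\theta$. After $\sigma_1$, the quantity $\langle e_*,\theta\rangle$ is constant, and $\|\eta\|$ decreases to zero. Choose $0<r_0<\|\eta(\sigma_1)\|$ and $\sigma_2>\sigma_1$ with $\|\eta(\sigma_2)\|<r_0/2$.

Now take $h_0(y)=\psi(\|y\|)$, where $\psi$ is smooth, vanishes on $[0,r_0]$, and has a bounded positive second derivative on $(r_0,\infty)$. Then $h_0$ is convex, its Hessian is bounded, and this Hessian is positive definite outside the ball. By continuous dependence on $[0,\sigma_2]$, we can fix $\beta>0$ so that $\|\eta\|>r_0$ on $[0,\sigma_1]$ and

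$$\|\eta(\sigma_2)\|<r_0/2,\qquad\langle e_*,\theta(\sigma_2)\rangle>(\tfrac12-\varepsilon)\|\dot\eta(0)\| .$$

*Step 3: Convex realization.* The coordinate $\eta_{N+1}$ is negative and has a positive derivative. Let $\varsigma$ be its inverse function. On the slab $\eta_{N+1}(0)<y_{N+1}<\eta_{N+1}(\sigma_1)$, define

$$e(y):=y-\eta(\varsigma(y_{N+1})),\qquad q_0(y):=\tfrac12\big\langle e(y),\hat S(\varsigma(y_{N+1}))\,e(y)\big\rangle,$$

and extend $q_0$ smoothly by zero. Let $B$ denote the Jacobian of $e$. For $\|e\|\le1$,

$$q_0=O(\|e\|^2),\qquad\nabla q_0=O(\|e\|),\qquad\nabla^2q_0=B^T\hat SB+O(\|e\|).$$

The range of $B-I$ is spanned by $\dot\eta$, and $\hat S\dot\eta=0$. Thus $\nabla q_0=0$ and $\nabla^2q_0=\hat S$ along the curve.

We localize $q_0$ with a standard logarithmic cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. For $\rho,\gamma\in(0,1)$, set

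$$q:=\chi\big(\gamma\ln(\|e\|/\rho)\big)\,q_0 .$$

This function is smooth, has compact support, and equals $q_0$ near the curve. The gradient and Hessian of the cutoff factor are $O(\gamma/\|e\|)$ and $O(\gamma/\|e\|^2)$. Consequently,

$$\nabla^2q\succeq-C(\rho+\gamma)I,$$

with $C$ independent of $\rho$ and $\gamma$.

For small $\rho$, the support of $q$ lies in a fixed compact subset of $\{\|y\|>r_0\}$, on which $\beta\nabla^2h_0$ is uniformly positive definite. So $h:=\beta h_0+q$ is convex for small $\rho$ and $\gamma$. It vanishes on the ball and is therefore nonnegative. For this $h$, systems (8) and (15) have the same solution, which proves the lemma.

### E. Proof of Theorem 7

We use the original time $t$, and subscripts denote components. Let $K=100$, $\zeta=x_1+Kx_2$, and let $\alpha$ be large. Dynamics (3) are

$$\dot x_1=2-x_1-p_1-p_2-p_3,\qquad\dot x_2=-x_2-K(1+p_3),\qquad\dot y=\alpha(p-y).$$

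Here $p_1=y_1+x_1$, $p_2$ is the projection of $y_2+x_1$ onto $[-\frac32,\frac32]$, and $p_3$ is the projection of $y_3+\zeta$ onto $[0,1]$. Thus $|y_2|\le3/2$ and $0\le y_3\le1$ at all times.

Initially, $\nabla_y\mathcal L_\mu=0$ and $\|\nabla_x\mathcal L_\mu\|\le4K$. Since $\dot y_1=\alpha x_1$, Lemma 2(b) gives

$$|\dot x_1|\le4K,\qquad|x_1|\le4K/\sqrt\alpha. \tag{16}$$

*Step 1: The third block acts as a step input.* By (16), $\dot\zeta\le5K-\zeta-K^2$, which is at most $-K^2/2$ whenever $\zeta\ge-2$. So $\zeta$ crosses zero once, at a time $t_c$. It then decreases to $-2$ and stays below this level.

Up to $t_c$, we have $y_3=p_3=1$ and $Kx_2=K^2(3\mathrm e^{-t}-2)$. The latter expression vanishes at $t_0$, so (16) implies $|t_c-t_0|\le4/(K\sqrt\alpha)$.

After $t_c$, the variable $y_3$ is nonincreasing. As long as $y_3+\zeta>0$,

$$\dot y_3=\alpha\zeta\le-\alpha K^2(t-t_c)/2 .$$

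Hence $y_3+\zeta$ reaches zero by time $t_c+2/(K\sqrt\alpha)$, and it remains nonpositive afterwards. With $\bar p$ equal to one on $[0,t_0]$ and to zero later, we conclude that

$$\int_0^\infty|p_3-\bar p|\,dt\le\frac{10}{K\sqrt\alpha}. \tag{17}$$

*Step 2: The lower bound on $p_2$ is inactive.* The variables $(x_1,y_1,y_2)$ obey primal-dual dynamics for a scalar problem with input $p_3$. The point $(0,\frac12,\frac12)$ is an equilibrium for $p_3=1$, and $(0,1,1)$ is an equilibrium for $p_3=0$.

Measure the distance to the first point up to $t_0$ and to the second point afterwards, in the norm $(\alpha x_1^2+y_1^2+y_2^2)^{1/2}$. It starts at $1/\sqrt2$ and jumps by at most $1/\sqrt2$ at $t_0$. By (6), it otherwise grows at a rate of at most $\sqrt\alpha\,|p_3-\bar p|$. By (17), it never exceeds $\sqrt2+0.1$. Thus $y_2>-1.1$, and (16) shows that $c:=y_2+x_1-p_2\ge0$.

*Step 3: Interference.* Let $u:=y_1+y_2$ and $Z:=y_1-y_2$. Then

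$$\dot x_1=2-p_3-3x_1-u+c,\qquad\dot u=\alpha(2x_1-c),\qquad\dot Z=\alpha c .$$

In particular, $Z$ is nondecreasing from zero. Let $(X,U)$ solve the first two equations with $c=0$, $p_3=\bar p$, and zero initial condition. The homogeneous system is nonexpansive in the norm $(2\alpha X^2+U^2)^{1/2}$. Therefore (17) gives

$$|u-U|\le0.15+\sqrt{1+2/\alpha}\;Z. \tag{18}$$

The linear system has decay rate $3/2$ and frequency $\Omega=\sqrt{2\alpha-9/4}$. For $\alpha=\alpha_k$, we have $\Omega t_0=k\pi$. With $a:=\mathrm e^{-3t_0/2}\in(0.54,0.55)$, it follows that $U\le2$ on $[0,t_0]$ and

$$X(t_0)=0,\qquad U(t_0)=1-(-1)^ka .$$

After $t_0$, the equilibrium of the linear system is $(0,2)$.

If $k$ is odd, nonexpansiveness gives $U\le3-a$ for all $t$. As long as $Z=0$, (18) implies $y_2=u/2<1.31$, so $y_2+x_1$ stays uniformly below $3/2$. By continuity, $c$ and $Z$ vanish identically. The selected multiplier is $(1,1,0)$.

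If $k$ is even, then at time $t_0+\pi/\Omega$,

$$U=2+(1+a)\mathrm e^{-3\pi/(2\Omega)}=3+a-o(1).$$

On the other hand, $u=2y_2+Z\le3+Z$. Inequality (18) gives $(2+o(1))Z\ge a-0.15-o(1)$, so $Z\ge0.19$ at this time for large $k$. Since $Z$ is nondecreasing and $u\to2$, the limit of $y_1=(u+Z)/2$ exceeds $1.09$.
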